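# Trading Logged Data for Computation in Counterfactual Learning with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual risk minimization with continuous actions enjoys polynomial excess risk rates, but these rates concern global minimizers of non-convex objectives. We determine what can be achieved with $n$ logged samples and a computational budget $T$. We consider policies that add an arbitrary noise to a linear prediction of norm at most $B$, and losses in an arbitrary translation-invariant smoothness class. The answer depends on the two resources through the single frequency $\Omega_*=\sqrt{\log T\,\log n}/B$. The optimal excess risk is the largest gain that a policy can draw from a loss oscillating faster than $\Omega_*$, up to constant factors in the risk and in the frequency, and up to statistical remainders. The upper bound comes from an explicit algorithm. The lower bound is unconditional for statistical query learners, under every logging policy. In the standard examples it extends to all algorithms, with a small loss, under a sparse parity hypothesis. For Lipschitz losses, the best polynomial-time rate against deterministic policies is thus of order $1/\log n$. For Gaussian policies, excess risk $\epsilon$ costs $\log T\,\log n\asymp(B/\sigma)^2\log(1/\epsilon)$.

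## 1 Introduction

Doses, prices and bids are often chosen by policies learned from the logs of an earlier system. Counterfactual risk minimization (CRM) estimates the risk of each candidate by importance sampling and minimizes this estimate. Zenati et al. (2025) developed the approach for stochastic policies with continuous actions. They obtained an excess risk of order $n^{-1/2}$ against stochastic policies, and $n^{-1/3}$ against deterministic ones. These guarantees concern an exact minimizer, and their experiments show that the choice of optimizer has a substantial effect.

In this paper, we ask which excess risk is attainable when computation is counted. We make no assumption on the law of the contexts beyond a norm bound, and none on how the loss depends on the context. We allow all budgets $T$ from polynomial to subexponential in $n$. Our findings are as follows.

1. *Data and computation are exchanged along a hyperbola.* For every noise law and every smoothness class, the attainable excess risk is determined by the product $\log T\,\log n$ (Theorem 5.1). A target accuracy corresponds to a curve $\log T\,\log n\asymp R^2$. Along this curve, $\log T$ falls from order $R^2/\log R$ with polynomially many samples to order $R$ with exponentially many. The same law governs the CLP policies of Zenati et al. (Proposition 5.3).

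2. *One algorithm attains the whole curve.* It aggregates random linear predictors and removes their randomness by deconvolution. A coarser random search saves time, and the stronger deconvolution that it requires costs samples (Section 4).

3. *The shape of the exploration noise sets the cost.* At a fixed noise variance, $R^2$ grows as $\epsilon^{-2}$ for uniform noise and as $\log(1/\epsilon)$ for Gaussian noise. It stays bounded for a band-limited noise, which is optimal up to constants (Proposition 5.2).

## 2 Related Work

Rates for continuous-action policy learning were obtained by Chen et al. (2016), Kallus and Zhou (2018) and Zenati et al. (2025). Smoothed policies serve as a benchmark in Krishnamurthy et al. (2020). Wang et al. (2023) obtain efficiency relative to an optimization oracle, and Aouali and Sakhi (2026) exhibit plateaus and many local optima in importance-weighted objectives.

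The closest results come from supervised learning with a non-convex Lipschitz function of a linear prediction. There, with $R=B/\epsilon$, search methods use polynomially many samples and time $\exp(\tilde O(R^2))$ (Ben-David and Simon, 2000; Zhang et al., 2015). For specific losses, kernel methods use time and samples $\exp(\tilde O(R))$ (Shalev-Shwartz et al., 2011; Goel et al., 2017). Diakonikolas et al. (2019) prove a nearly quadratic exponent for *proper* learning of halfspaces with a margin. The use of additional data to save time was studied by Shalev-Shwartz et al. (2012) and Daniely et al. (2013). Approximation degree is known to govern statistical query complexity under Gaussian inputs (Diakonikolas et al., 2021), and smoothed benchmarks are studied by Chandrasekaran et al. (2024) and Diakonikolas and Kane (2026). Periodic functions of a hidden direction are a classical source of hardness (Shamir, 2018; Bruna et al., 2021).

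Our result differs from these in three ways. (i) It gives the entire curve between search methods and kernel methods, with a matching lower bound for improper learners. (ii) A single formula covers all noise laws and smoothness classes. (iii) The loss is an unknown non-convex function of the action, observed through bandit feedback.

## 3 Modeling of Policies, Losses and Computation

### 3.1 Background

We observe $n$ i.i.d. triples $(x_t,a_t,y_t)$. Contexts lie in the unit ball of $\mathbb R^d$, possibly after a feature map. Actions lie in $\mathbb R^m$ and are drawn from a known logging policy $\pi_0(\cdot|x)$. Losses lie in $[-1,1]$. We write $\eta_x(a)=\mathbb E[y|x,a]$, and the risk of a policy is $L(\pi)=\mathbb E_x\int\eta_x(a)\,\pi(da|x)$. Unless stated otherwise, the constants $c,C>0$ depend only on $m$.

**Policies.** Fix any probability measure $\rho$ on $\mathbb R^m$, and write $\hat\rho(\omega)=\int e^{i\omega\cdot a}\rho(da)$. The policy $\pi_\beta$ plays $\beta x+\xi$ with $\xi\sim\rho$. The excess risk of a policy $\hat\pi$, which need not be of this form, is
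$$L(\hat\pi)-\inf_{\|\beta\|_F\le B}L(\pi_\beta).$$
A Gaussian $\rho$ gives the linear and polynomial models of Zenati et al., and $\rho=\delta_0$ gives deterministic policies.

**Losses.** A *smoothness class* is a nonempty set $\mathcal F$ of Borel functions $\mathbb R^m\to[-1,1]$ that is stable under convolution with signed measures of total variation at most one. Hölder balls are examples, as is the set of all functions bounded by one. We assume that $\eta_x\in\mathcal F$ for every $x$.

**Computation.** In upper bounds, we count arithmetic operations, random draws, and evaluations of $\hat\rho$ and of fixed elementary functions.

In lower bounds, we use statistical queries (Kearns, 1998). A *$(T,n)$-learner* adaptively submits at most $T$ functions $\varphi(x,a,y)\in[-1,1]$ and receives their expectations up to an adversarial error $n^{-1/2}$. It may be randomized, and its other computations are free. This models methods that rely only on the accuracy of empirical averages, such as clipped risk estimates and their gradients. We denote by $\mathcal R(T,n)$ the minimax expected excess risk of $(T,n)$-learners. The worst case is taken over context laws, losses and valid answers.

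### 3.2 The High-Frequency Gain

**Definition 3.1.** A bounded function $g$ is *$\Omega$-high-pass* if $\int gk=0$ for every integrable $k$ whose Fourier transform has its support in the open ball of radius $\Omega$. The *high-frequency gain* is the nonincreasing function
$$\mathcal E(\Omega)=\sup\Big\{\int g\,d\rho\ :\ g\in\mathcal F\text{ is }\Omega\text{-high-pass}\Big\}.$$

Fix an even Schwartz function $V$ such that $0\le\hat V\le1$, $\hat V=1$ on the unit ball, and $\hat V=0$ outside the ball of radius 2. Let $V_\Omega(a)=\Omega^mV(\Omega a)$. For $g\in\mathcal F$, every translate of $\pm(g-g*V_\Omega)/(1+\|V\|_1)$ belongs to $\mathcal F$ and is $\Omega$-high-pass. Hence
$$\sup_u\Big|\int(g-g*V_\Omega)(u+a)\,\rho(da)\Big|\le C\,\mathcal E(\Omega).\tag{1}$$

## 4 On Optimization by Random Search and Deconvolution

### 4.1 Embedding the Loss

Let $A>B$ and $I=[-A,A]^m$. For the upper bound, we assume the coverage condition
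$$\pi_0(a|x)\ge\frac1{W|I|}\qquad\text{for all }a\in I\text{ and all }x.\tag{2}$$
Given $\Omega>0$, let $\Lambda$ be the set of $\omega\in(\pi/A)\mathbb Z^m$ with $|\omega|\le2\Omega$. Its size is $K\le(1+2A\Omega)^m$. We equip $\mathbb C^\Lambda$ with the inner product $\langle z,z'\rangle=\mathrm{Re}\sum_\omega\bar z_\omega z'_\omega$ and define
$$\Phi(u)=(e^{i\omega\cdot u})_{\omega\in\Lambda},\qquad \ell_t=\frac{y_t\mathbf 1\{a_t\in I\}}{|I|\,\pi_0(a_t|x_t)}\Big(e^{i\omega\cdot a_t}\,\overline{\hat\rho(\omega)}\,\hat V(\omega/\Omega)\Big)_{\omega\in\Lambda}.\tag{3}$$
Then $\|\ell_t\|\le W\sqrt K$, and $\langle\ell_t,\Phi(u)\rangle$ estimates the low-frequency part of the loss of playing $u+\xi$.

### 4.2 The Algorithm

For a scale $s>0$, we use the deconvolved features
$$\Psi_\beta(x)=\Big(e^{i\omega\cdot\beta x+s^2|\omega|^2\|x\|^2/2}\Big)_{\omega\in\Lambda}.$$
If $\Gamma$ is a standard Gaussian matrix, then
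$$\mathbb E\,\Psi_{\beta+s\Gamma}(x)=\Phi(\beta x).\tag{4}$$
About $e^{B^2/s^2}$ centered Gaussian draws suffice to imitate the law of $\beta+s\Gamma$ by reweighting. On the other hand, the entries of $\Psi_\beta$ can be as large as $H=e^{2s^2\Omega^2}$. The first quantity costs time and the second costs samples. The product of their logarithms does not depend on $s$, which is the origin of the hyperbola.

A mixture of such features need not represent a probability law, so we project it. Let $\delta=\sqrt{K/n}$, and let $U$ be a $1/(2\Omega\sqrt n)$-net of the ball $\{|u|\le B\}$ with $|U|\le C(1+B\Omega\sqrt n)^m$. Given $z$, we compute a law $\nu_z$ on $U$ whose mean feature $P(z)=\sum_u\nu_z(u)\Phi(u)$ satisfies
$$\max_{u\in U}\ \langle z-P(z),\Phi(u)-P(z)\rangle\le\delta^2.\tag{5}$$
The left side is the duality gap for minimizing $\frac12\|z-P\|^2$ over a polytope of squared diameter at most $4K$. Among its first $k$ iterates, the Frank–Wolfe method has one with gap $O(K/k)$ (Jaggi, 2013, Theorem 2), so $O(n)$ steps suffice. We set $v(z)=(z-P(z))/\|z-P(z)\|$ if $\|z-P(z)\|>\delta$, and $v(z)=0$ otherwise.

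> **Algorithm 1: Deconvolved random search**
>
> **Input:** scale $s$, number of draws $N$. Set $M=2WKH$.
>
> 1. Draw $\beta_1,\dots,\beta_N$ with i.i.d. $\mathcal N(0,s^2)$ entries. Let $\theta_1$ be uniform on $\{1,\dots,N\}$.
> 2. For $t=1,\dots,n$, let $z_t(x)=\sum_j\theta_{t,j}\Psi_{\beta_j}(x)$, and compute
> $$g_t=\ell_t+W\sqrt K\,v(z_t(x_t)),\qquad c_{t,j}=\langle g_t,\Psi_{\beta_j}(x_t)\rangle,$$
> $$\theta_{t+1,j}\propto\theta_{t,j}\exp\big(-\sqrt{2\log N/n}\;c_{t,j}/M\big).$$
> 3. Draw $t$ uniformly in $\{1,\dots,n\}$ and set $\hat\nu(\cdot|x)=\nu_{z_t(x)}$.
>
> **Output:** the policy $\hat\pi$ that plays $u+\xi$, with $u\sim\hat\nu(\cdot|x)$ and $\xi\sim\rho$.

The algorithm combines known tools: random features (Rahimi and Recht, 2008), deconvolution (Stefanski and Carroll, 1990), exponential weights (Freund and Schapire, 1997), and the distance penalty of Cutkosky and Orabona (2018).

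**Proposition 4.1.** *Let $(x_t,\ell_t)$ be any i.i.d. pairs with $\|x_t\|\le1$ and $\|\ell_t\|\le W\sqrt K$, and let $f_x(u)=\mathbb E[\langle\ell_t,\Phi(u)\rangle\,|\,x_t=x]$. If $N\ge ne^{B^2/s^2}$, then for every $\|\beta\|_F\le B$,*
$$\mathbb E\Big[\int f_x\,d\hat\nu(\cdot|x)-f_x(\beta x)\Big]\le2WKe^{2s^2\Omega^2}\,\frac{\sqrt{2\log N}+7}{\sqrt n}.$$
*The algorithm uses $O(nN(K+d)+n^2K|U|)$ operations. It can also be run as an $(nN,n)$-learner, with the same guarantee.*

We prove Proposition 4.1 in Appendix A.

**Remark 4.1.** The algorithm does not need to know $\mathcal F$. Its output is a finite mixture of translates of $\rho$. It therefore keeps the prescribed exploration noise, and its propensities are explicit when $\rho$ has a density.

## 5 Analysis of the Excess Risk

Let $c_0=1/(36(m+1))$. We consider the range
$$n\ge C,\qquad n^{m+6}\le T\le\exp(n^{c_0}),\qquad\text{and we set}\quad\Omega_*=\frac{\sqrt{\log T\,\log n}}{B}.\tag{6}$$

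**Theorem 5.1 (Time–sample law).** *Let $\rho$ be any noise law, $\mathcal F$ any smoothness class and $B>0$. Assume (6).*

*(i) For every logging policy and every $d\ge\lceil100\log T\rceil$,*
$$\mathcal R(T,n)\ge\mathcal E(500\sqrt m\,\Omega_*)-2n^{-1/2}.$$
*This remains true if the learner may choose a new logging policy for each query.*

*(ii) Suppose that (2) holds with $W\le n^{c_0}$ and $A\le Bn^{c_0}$. For every $d$,*
$$\mathcal R(T,n)\le C\,\mathcal E(\Omega_*/6)+Cn^{-1/3}+4\zeta,\qquad\text{where }\ \zeta=\int_{|a|>A-B}|\rho*V_{\Omega_*/6}|(a)\,da.$$
*Algorithm 1 attains this bound from $n$ logged samples in $O(Td)$ operations.*

The proofs are in Appendices A and B. The term $\zeta$ accounts for actions outside the logged region. For the class of all bounded losses, (1) gives $\zeta\le\rho(|a|>A-B)+C\mathcal E(\Omega_*/6)$. For deterministic policies and $A=2B$, it decays faster than any power of $B\Omega_*$.

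Equivalently, let $\Omega_\epsilon=\inf\{\Omega:\mathcal E(\Omega)\le\epsilon\}$, and take $\epsilon$ larger than a constant times the remainders. Then excess risk $\epsilon$

- requires $\log T\,\log n\ge cB^2\Omega_{2\epsilon}^2$, and
- is attained when $\log T\,\log n\ge CB^2\Omega_{\epsilon/C}^2$.

**Proposition 5.2 (Examples).** *Let $m=1$ and let $\sigma^2$ be the variance of $\rho$. The following estimates hold for large $\sigma\Omega$, or for large $\Omega$ in the first row, where constants also depend on $\alpha$.*

| Noise | Losses | $\mathcal E(\Omega)$ | Order of $B^2\Omega_\epsilon^2$ for small $\epsilon$ |
|---|---|---|---|
| None | $\alpha$-Hölder | $\Theta(\Omega^{-\alpha})$ | $B^2\epsilon^{-2/\alpha}$ |
| Uniform | bounded | $\Theta((\sigma\Omega)^{-1})$ | $(B/\sigma)^2\epsilon^{-2}$ |
| Laplace | bounded | $\Theta((\sigma\Omega)^{-2})$ | $(B/\sigma)^2\epsilon^{-1}$ |
| Gaussian | bounded | $e^{-\Theta(\sigma^2\Omega^2)}$ | $(B/\sigma)^2\log(1/\epsilon)$ |
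| Density $\propto a^{-4}\sin^4\frac{\sqrt3a}{2\sigma}$ | bounded | $0$ for $\Omega\ge4/\sigma$ | $(B/\sigma)^2$ |

*For bounded losses, every noise of variance $\sigma^2$ has $\mathcal E(1/\sigma)\ge1/2$. The last row is therefore optimal up to constants.*

The law extends beyond linear means. The CLP model of Zenati et al. plays $\mathcal N(\mu(u),\sigma^2)$, where
$$\mu(u)=\frac{\sum_{j=1}^m\bar a_je^{u_j}}{\sum_{j=1}^me^{u_j}},\qquad u=-\gamma\,\Sigma^{1/2}\beta x,\qquad\|\beta\|_F\le B.$$
Here the actions are scalar, $m\ge2$ counts the distinct anchors $\bar a_j$, and $\Sigma$ is their positive definite Gram matrix.

**Proposition 5.3 (CLP policies).** *Consider arbitrary bounded losses, and suppose that the density of $\mathcal N(\mu(u),\sigma^2)$ is at most $W\pi_0(\cdot|x)$ for all $u,x$. Let constants depend on the anchors, $\Sigma$, $\sigma$ and $W$. Assume (6), $T\ge n^C$, $d\ge C\log T$, $\gamma B\ge C$ and $\Omega_*/\gamma\ge C\log(\gamma B)$. Then the minimax excess risk against CLP policies satisfies*
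$$e^{-C\Omega_*/\gamma}-2n^{-1/2}\le\mathcal R(T,n)\le Ce^{-c\Omega_*/\gamma}+Cn^{-1/3}.$$
*The upper bound is attained from $n$ samples in $O(Td)$ operations.*

Both propositions are proved in Appendix C.

**Comparison with related work.** The $n^{-1/4}$ rate of Kallus and Zhou (2018) and the $n^{-1/3}$ rate of Zenati et al. (2025) assume exact optimization. In dimension $d=\lceil\log^2n\rceil$, such parametric rates lose only logarithmic factors. In the same dimension, for Lipschitz losses, deterministic linear policies and $T=n^k$ with $k\ge7$, Theorem 5.1 gives
$$\mathcal R(T,n)\asymp\frac{B}{\sqrt k\,\log n}.$$
No change of estimator, clipping rule or optimizer restores a polynomial rate with polynomially many queries.

With $R=B/\epsilon$, the first row of the table recovers the exponents $R^2$ and $R$ of Section 2 at the two ends of the curve, up to logarithms. It also supplies every point between them and shows that each is optimal in the query model.

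## 6 On Learners That Inspect Individual Samples

We now give evidence that the lower bound is not specific to statistical queries. A *noisy $k$-sparse equation* on a secret $q\in\{0,1\}^d$ consists of a uniform $k$-subset $S$ and of the sign $\chi_S=(-1)^{\sum_{i\in S}q_i}$, flipped with probability $1/4$.

**Proposition 6.1.** *Suppose that $a\mapsto\lambda\cos(\omega\cdot a)$ belongs to $\mathcal F$, with $\lambda>0$, and that $kd\le(B|\omega|/\pi)^2$. Let $\Delta=\lambda|\hat\rho(\omega)|$. Any learner with expected excess risk at most $\Delta/4$ from $n$ samples can be used to predict $\chi_S$ on a fresh set $S$, with correlation at least $\Delta/2$, from $n$ noisy equations. The reduction samples $\pi_0$ $n$ times, runs the learner once, and samples its output once.*

Take $k=\lceil\log_2n\rceil$ and $d=\lceil(\log T)^{1+b}\rceil$ for a fixed $b>0$. Consider the hypothesis that correlation $1/n$ is then unattainable in time $\mathrm{poly}(T)$. This is a strong form of the sparse parity assumptions of Alekhnovich (2003) and Daniely (2016). For constant $k$, the analogous tradeoff is known to be tight for sum-of-squares methods (Raghavendra et al., 2017; Kothari et al., 2017).

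All lower bounds in Proposition 5.2 are attained by sinusoids. Under the hypothesis, and when $\pi_0$ can be sampled efficiently, the last column of the table is thus a lower bound on the order of $(\log T)^{1+b}\log n$ for every algorithm running in time $T$.

## 7 Conclusion and Discussion

We have characterized how logged data and computation substitute for each other in policy learning with continuous actions. Together they buy a frequency, and the noise law and the smoothness of the loss convert this frequency into an excess risk.

The constants multiplying $\Omega_*$ in our two bounds differ. When $\mathcal E$ decays exponentially, we therefore determine only the order of the logarithm of the risk. Our constants also depend on the action dimension, and the lower bound for unrestricted algorithms is conditional. The sharp constant and the case of high-dimensional actions remain open.

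## Appendix

Appendix A proves the upper bound and Appendix B the lower bound. Appendix C treats the examples and the CLP model. Appendix D gives the reduction from sparse parities.

## A Analysis of the Algorithm

**Proof of Proposition 4.1.** Fix $\beta$ with $\|\beta\|_F\le B$. Write $G=W\sqrt K$ and $\Phi^*(x)=\Phi(\beta x)$. We have $\|\Psi_{\beta_j}(x)\|\le\sqrt KH$ and $\|g_t\|\le2G$, so $|c_{t,j}|\le M$.

***Step 1:*** *A mixture of the features approximates the comparator.*
Let $r$ be the density of the law of $\beta+s\Gamma$ with respect to that of $s\Gamma$, and let $r_j=r(\beta_j)$. Then $\mathbb Er_j=1$ and $\mathbb Er_j^2=e^{\|\beta\|_F^2/s^2}\le N/n$. Put
$$\bar r=\frac1N\sum_jr_j,\qquad\theta^*_j=\frac{r_j}{N\bar r},\qquad z^*=\sum_j\theta^*_j\Psi_{\beta_j}.$$
For each $x$,
$$z^*-\Phi^*=\frac1N\sum_jr_j(\Psi_{\beta_j}-\Phi^*)+(1-\bar r)(z^*-\Phi^*).$$
By (4), the summands are independent and centered. The norms of $\Psi_{\beta_j}-\Phi^*$ and of $z^*-\Phi^*$ are at most $2\sqrt KH$, and $\mathbb E|1-\bar r|\le n^{-1/2}$. Each of the two terms thus has expected norm at most $2\sqrt KH/\sqrt n$, and
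$$\mathbb E\|z^*(x)-\Phi^*(x)\|\le4\sqrt KH/\sqrt n.\tag{7}$$

***Step 2:*** *The penalty pays for the projection.*
We claim that, for all $z$ and all $|u|\le B$,
$$\|z-P(z)\|\le\langle v(z),z-\Phi(u)\rangle+2\delta.$$
This is clear if $v(z)=0$. Otherwise, for $u\in U$, (5) gives
$$\langle v(z),z-\Phi(u)\rangle=\|z-P(z)\|-\langle v(z),\Phi(u)-P(z)\rangle\ge\|z-P(z)\|-\delta.$$
The map $\Phi$ is $2\Omega\sqrt K$-Lipschitz, so passing from $U$ to the whole ball costs another $\delta$. This proves the claim. Evaluating all functions at $x_t$ and using $\|\ell_t\|\le G$, we obtain
$$\langle\ell_t,P(z_t)-\Phi^*\rangle\le\langle g_t,z_t-z^*\rangle+2G\|z^*-\Phi^*\|+2G\delta.\tag{8}$$

***Step 3:*** *Aggregation.*
For costs in $[-M,M]$, exponential weights with our step size has regret at most $M\sqrt{2n\log N}$ against every fixed mixture. This bounds $\sum_t\langle g_t,z_t-z^*\rangle$.

The weights $\theta_t$ are independent of $(x_t,\ell_t)$. The expectation of the left side of (8), averaged over $t$, is therefore the quantity in the proposition. By (7) and $2G\delta\le M/\sqrt n$, it is at most $M(\sqrt{2\log N}+5)/\sqrt n$.

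For the query version, we ask at round $t$ for the expectation of each $c_{t,j}/M$ over a fresh sample, and clip the answer to $[-1,1]$. We run exponential weights on these answers and take the expectation of (8) over the fresh sample. The errors add at most $2M/\sqrt n$ to the bound.

Finally, each round costs $O(N(K+d))$ operations for the features and $O(nK|U|)$ for the projection. ∎

**Proof of Theorem 5.1(ii).** Let $\eta_x^{\rm per}$ be the periodic extension of the restriction of $\eta_x$ to $I$. Computing the Fourier series of $\eta_x^{\rm per}*V_\Omega$ shows that the vectors (3) give
$$f_x(u)=\int\eta^{\rm per}_x(u+a)\,(\rho*V_\Omega)(a)\,da.$$
Take $\Omega=\Omega_*/6$. For $|u|\le B$, replacing $\eta_x^{\rm per}$ by $\eta_x$ changes this integral by at most $2\zeta$. By (1), $f_x(u)$ is then within $C\mathcal E(\Omega)+2\zeta$ of the true loss $\int\eta_x(u+a)\rho(da)$. We pay this error twice, once for $\hat\pi$ and once for $\pi_\beta$.

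Now take $s^2=2B^2/\log T$ and $N=\lceil n\sqrt T\rceil$. Then $N\ge ne^{B^2/s^2}$ and $H=n^{1/9}$. By (6), we have $K\le(2n^{2c_0})^m$ and $WK\sqrt{\log N}\le Cn^{1/18}$. The bound of Proposition 4.1 is thus at most $Cn^{1/9+1/18-1/2}=Cn^{-1/3}$. Since $|U|\le Cn^m$ and $T\ge n^{m+6}$, the algorithm uses $nN\le T$ queries, or $O(Td)$ operations. ∎

## B Analysis of the Lower Bound

Let $d=\lceil100\log T\rceil$. Larger dimensions follow by padding with zeros. Let $\Gamma\in\mathbb R^{m\times d}$ and $Z\in\mathbb R^d$ be independent and standard Gaussian, and set
$$\beta=\frac{B\,\Gamma}{2\sqrt{md}},\qquad x=\frac Z{2\sqrt d}.$$
Each of the events $\|\beta\|_F>B$ and $\|x\|>1$ has probability at most $e^{-d/2}$.

The next lemma is a Fourier analogue of the leftover hash lemma. Its proof shows that, after conditioning $\beta$ on any event that is not too rare, the law of $\beta x$ has almost no high frequencies.

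**Lemma B.1.** *Assume (6). Let $g(a,u)\in[-1,1]$ be a measurable function such that $g(a,\cdot)$ is $500\sqrt m\,\Omega_*$-high-pass for every action $a$. For a policy $\pi$ and a function $|\varphi|\le1$, let*
$$D(\beta)=\mathbb E_x\Big[\mathbf 1\{\|x\|\le1\}\int\varphi(x,a)\,g(a,\beta x)\,\pi(da|x)\Big].$$
*Then $\mathbb P\big(\|\beta\|_F\le B,\ |D(\beta)|>n^{-1/2}\big)\le2T^{-2}$.*

**Proof.** Suppose that the event $S=\{\|\beta\|_F\le B,\ D(\beta)>n^{-1/2}\}$ has probability $p>T^{-2}$. We derive a contradiction. The other sign follows by replacing $\varphi$ with $-\varphi$.

Let $\Omega=230\sqrt m\,\Omega_*$. For $x\in\mathbb R^d$, let $\mu_x$ be the law of $\beta x$ given $S$, and put
$$Q(x)=\int_{|\omega|\ge\Omega}|\hat\mu_x(\omega)|^2\,d\omega.$$

***Step 1:*** *Reduction to $Q$.*
Each $g(a,\cdot)$ integrates to zero against $\mu_x*V_\Omega$. Hence
$$n^{-1/2}<\mathbb E[D(\beta)\,|\,S]\le\mathbb E_x\big[\mathbf 1\{\|x\|\le1\}\,\|\mu_x-\mu_x*V_\Omega\|_{TV}\big].$$
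For $\|x\|\le1$, the measure $\mu_x$ is supported in the ball of radius $B$. Outside the ball of radius $B+Bn^{1/m}$, the variation of $\mu_x-\mu_x*V_\Omega$ is at most $C/n$, because $V$ is Schwartz and $B\Omega\ge1$.

The Fourier transform of this signed measure is bounded by $|\hat\mu_x|\mathbf 1\{|\omega|\ge\Omega\}$. When $Q(x)$ is finite, the measure therefore has a density of squared $L^2$ norm at most $CQ(x)$. Applying Cauchy–Schwarz inside the ball gives
$$n^{-1/2}<C/n+C\sqrt{nB^m\,\mathbb EQ(x)}.\tag{9}$$

***Step 2:*** *Bounding $\mathbb EQ$.*
Write $\beta x=\kappa\Gamma Z$ with $\kappa=B/(4d\sqrt m)$, and let $\Gamma'$ be an independent copy of $\Gamma$. Integrating over $Z$,
$$\mathbb E_x|\hat\mu_x(\omega)|^2=\mathbb E\big[e^{-\kappa^2|\omega|^2X}\,\big|\,S\times S\big],\qquad X=\frac{\|(\Gamma-\Gamma')^\top\omega\|^2}{2|\omega|^2}.$$
Without the conditioning, $X$ has the $\chi^2_d$ law for every $\omega\neq0$. Therefore
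$$\mathbb E_x|\hat\mu_x(\omega)|^2\le e^{-\kappa^2|\omega|^2d/4}+p^{-2}\,\mathbb E\big[e^{-\kappa^2|\omega|^2X}\mathbf 1\{X\le d/4\}\big].$$
The integral of the first term over $|\omega|\ge\Omega$ is at most $C\kappa^{-m}e^{-\kappa^2d\Omega^2/8}$. Since $d\le101\log T$, we have
$$\frac{\kappa^2d\,\Omega^2}8=\frac{B^2\Omega^2}{128\,md}\ge4\log n.$$
The integral of the second term is at most $Cp^{-2}\kappa^{-m}\,\mathbb E[X^{-m/2}\mathbf 1\{X\le d/4\}]$. We have $\mathbb EX^{-m}=\prod_{i=1}^m(d-2i)^{-1}\le1$, and Chernoff's bound gives $\mathbb P(X\le d/4)\le e^{-d/4}$. By Cauchy–Schwarz, this integral is at most $C\kappa^{-m}T^4e^{-d/8}\le C\kappa^{-m}n^{-4}$.

Altogether, $B^m\,\mathbb EQ\le Cd^mn^{-4}\le Cn^{-3}$, where we used $d\le101n^{c_0}$. Then (9) reads $n^{-1/2}<C/n$, which is false for large $n$. ∎

**Proof of Theorem 5.1(i).** Let $g$ be as in Lemma B.1, and draw $\beta$ conditionally on $\|\beta\|_F\le B$. We define an environment as follows. If $\|x\|\le1$, the loss is a random sign with mean $-g(a,\beta x)$. Otherwise the context is replaced by $0$ and the loss is a uniform sign. In the *null* environment, the contexts have the same law and the loss is always a uniform sign.

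Fix the learner's randomness and run it on the exact null answers. This produces at most $T$ queries and an output $\pi^\circ$, none of which depends on $\beta$.

Each query can be written as $\varphi_0(x,a)+y\varphi_1(x,a)$ with $|\varphi_1|\le1$. Its expectation thus differs from its null value by $-D(\beta)$, where $D$ is formed with $\varphi_1$ and the logging policy of that query. Likewise, $L(\pi^\circ)=-D(\beta)$ with $\varphi=1$ and $\pi=\pi^\circ$.

By Lemma B.1, all these quantities are at most $n^{-1/2}$ in absolute value, except with probability at most $4(T+1)T^{-2}\le8/T$. Outside this exceptional event, the null answers are valid and the oracle gives them. Averaging over $\beta$ and the learner's randomness,
$$\mathbb E\,L(\hat\pi)\ge-n^{-1/2}-8/T.\tag{10}$$

Finally, take $g(a,u)=g_0(a-u)$, where $g_0\in\mathcal F$ is $500\sqrt m\,\Omega_*$-high-pass. Then $\eta_x\in\mathcal F$ for all $x$, and $L(\pi_\beta)\le-\int g_0\,d\rho+e^{-d/2}$. Combining this with (10) and taking the supremum over $g_0$ concludes the proof. ∎

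## C Examples and the CLP Model

We use a form of Bohr's inequality. If $h$ is $\Omega$-high-pass, then $h*V_{\Omega/3}=0$, so that
$$|h(u)|\le\int|h(u)-h(u-a)|\,|V_{\Omega/3}(a)|\,da.$$
For $\alpha\in(0,1]$, the norm $\|h\|_\infty$ is thus at most $C\Omega^{-\alpha}$ times the $\alpha$-Hölder constant of $h$. Bounded derivatives of $h$ are again high-pass, being bounded limits of difference quotients. By iteration,
$$\|h\|_\infty\le(C/\Omega)^k\max_{|\mathbf j|=k}\|\partial^{\mathbf j}h\|_\infty.\tag{11}$$

**Proof of Proposition 5.2.** *Upper bounds.* In the Hölder case, we apply (11) with $k=\lceil\alpha\rceil-1$, and then the Hölder form of the inequality to $h^{(k)}$.

For bounded losses, we apply (11) to $h(u)=\int g(u+a)\rho(da)$. This gives $\mathcal E(\Omega)\le(C/\Omega)^k\|\rho^{(k)}\|_{TV}$. We take $k=1$ for uniform noise and $k=2$ for Laplace noise. For Gaussian noise, $\|\rho^{(k)}\|_{TV}\le\sqrt{k!}\,\sigma^{-k}$, and we take $k=\lfloor c\sigma^2\Omega^2\rfloor$. The last density has variance $\sigma^2$ and a Fourier transform supported in $[-2\sqrt3/\sigma,2\sqrt3/\sigma]$, so $\mathcal E(4/\sigma)=0$.

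*Lower bounds.* If $|\omega|\ge\Omega$ and $\lambda\cos(\omega a)$ belongs to $\mathcal F$, a suitable translate shows that $\mathcal E(\Omega)\ge\lambda|\hat\rho(\omega)|$. In the Hölder case, we take $\omega=\Omega$ and $\lambda=c\Omega^{-\alpha}$. In the next three rows, we take $\lambda=1$ and use the transforms
$$\frac{\sin(\sqrt3\sigma\omega)}{\sqrt3\sigma\omega},\qquad\frac1{1+\sigma^2\omega^2/2},\qquad e^{-\sigma^2\omega^2/2}.$$
The final claim follows from $|\hat\rho(\omega)|\ge1-\sigma^2\omega^2/2$. ∎

**Proof of Proposition 5.3.** Let $p(\cdot|u)$ be the density of $\mathcal N(\mu(u),\sigma^2)$. The maps $x\mapsto u$ of the model have Frobenius norm at most $B'=C\gamma B$, and they include all linear maps of norm at most $c\gamma B$.

*Upper bound.* We use the parameters of Appendix A with $B'$ in place of $B$ and with $A=B'n^{c_0}$, so that $\Omega\asymp\Omega_*/\gamma$. We choose $\ell_t$ so that $\langle\ell_t,\Phi(\cdot)\rangle$ is the convolution of $V_\Omega$ with the periodic extension, from $I$, of
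$$u\mapsto y_t\,p(a_t|u)/\pi_0(a_t|x_t).$$
Then $\|\ell_t\|\le W\sqrt K$. The output policy draws $u\sim\hat\nu(\cdot|x)$ and plays $p(\cdot|u)$.

Let $F_x(u)=\int\eta_x(a)p(a|u)\,da$. On the ball $|u|\le B'$, the function $f_x$ is within $C/n$ of $F_x*V_\Omega$, because $V$ is Schwartz.

On the tube $\max_j|\mathrm{Im}\,u_j|\le1$, we have $|\sum_je^{u_j}|\ge\cos(1)\sum_j|e^{u_j}|$, so $\mu$ is holomorphic and bounded there. The same holds for $F_x$, since $\int|p(a|u)|\,da=e^{(\mathrm{Im}\,\mu(u))^2/2\sigma^2}$. By Cauchy's estimates, the $k$-th derivatives of the high-pass function $F_x-F_x*V_\Omega$ are bounded by $Ck!$. Applying (11) with $k=\lfloor c\Omega\rfloor$ bounds this function by $Ce^{-c\Omega}$. Proposition 4.1 now gives the result.

To compute $\ell_t$, we set it to zero when $|a_t|>n$, which changes $f_x$ by at most $C/n$. The remaining integrands are $Cn$-Lipschitz on a cube of side at most $Cn$. Riemann sums with $n^C$ nodes then give each Fourier coefficient within $n^{-2}$.

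*Lower bound.* We use the construction of Appendix B with a scalar index $u=\beta x$ and norm bound $B''=c\gamma B\ge1$, and we present the context $(1,x)/\sqrt2$ to the learner. Suppose that $\bar a_1$ is the largest anchor. For small enough $c$, the model contains the logits $(u+\log(m-1),0,\dots,0)$. The corresponding mean is $b_0+b_1\tanh(u/2)$, for constants $b_0$ and $b_1>0$.

Let $\omega=500\sqrt{\log T\log n}/B''$, which is of order $\Omega_*/\gamma$, and define
$$g(a,u)=\mathrm{clip}_{[-1,1]}\big((a-b_0)/\omega\big)\,\sin(\omega u).$$
Then (10) applies, and
$$\int g(a,u)\,p(a|u)\,da=\frac{b_1}{\omega}\tanh(u/2)\sin(\omega u)+O(e^{-c\omega^2}).$$
Given $\beta$, and before truncating the context, $u$ is centered Gaussian with standard deviation $\tau=\|\beta\|/(2\sqrt d)\le B''$. The identity $\tanh(u/2)=\int_0^\infty2\sin(wu)/\sinh(\pi w)\,dw$ gives
$$\mathbb E[\tanh(u/2)\sin(\omega u)]=\int_0^\infty\frac{e^{-\tau^2(w-\omega)^2/2}-e^{-\tau^2(w+\omega)^2/2}}{\sinh(\pi w)}\,dw.$$
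The integrand is nonnegative. With probability at least $1/2$, we have $\|\beta\|\ge B''/4$, and hence $\tau\omega\ge1$. In that case the interval $[\omega,\omega+1/B'']$ contributes at least $ce^{-\pi\omega}/B''$.

By assumption, $\omega$ is large and $B''\le e^\omega$. The average risk of the comparator is therefore at most $-e^{-C\omega}+2T^{-50}$, where the last term accounts for the truncation. Comparing with (10) concludes the proof. ∎

## D Reduction from Sparse Parities

**Proof of Proposition 6.1.** Let $\phi=\arg\hat\rho(\omega)$. Given an equation with set $S$ and noisy sign $\tilde\chi$, we set
$$x=\mathbf 1_S/\sqrt k,\qquad a\sim\pi_0(\cdot|x),\qquad y=-\lambda\tilde\chi\cos(\omega\cdot a-\phi).$$
Then $\eta_x(a)=-\frac\lambda2\chi_S\cos(\omega\cdot a-\phi)$, which belongs to $\mathcal F$.

The matrix $\beta=\pi\sqrt k\,\omega q^\top/|\omega|^2$ satisfies $\|\beta\|_F\le\pi\sqrt{kd}/|\omega|\le B$ and $e^{i\omega\cdot\beta x}=\chi_S$. Hence $L(\pi_\beta)=-\Delta/2$, and the learner's output has expected risk at most $-\Delta/4$.

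On a fresh set $S$, we draw $a\sim\hat\pi(\cdot|x)$ and predict a random sign with mean $\cos(\omega\cdot a-\phi)$. Its correlation with $\chi_S$ equals $-2\,\mathbb EL(\hat\pi)/\lambda$, which is at least $\Delta/2$ since $\lambda\le1$. ∎
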